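# On a participation structure that aggregates information despite hidden manipulators in prediction markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trading caps are known to drive the logarithmic market scoring rule (LMSR) to the median belief of myopic traders. We show that caps, combined with liquidity proportional to the remaining trading allowance, can make the price accurate when traders are forward-looking and some are hidden manipulators. The outcome is binary, and regular traders are risk neutral and share a prior. An adversary with unlimited wealth sees all private information and then takes over up to a fraction $\varepsilon$ of the traders. We bound the error of the final price in every Nash equilibrium. In particular, if the security is separable with margin greater than $2\varepsilon$, a finite market makes the error arbitrarily small. We then add a search procedure that needs no knowledge of the information structure. Suppose the outcome has finitely many possible probabilities and signals are conditionally i.i.d. with monotone likelihood ratios. The resulting market is asymptotically accurate whenever $\varepsilon$ is below half the least total variation distance between consecutive signal distributions. Above that threshold, no mechanism can guarantee accuracy.

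*Keywords:* Prediction markets; Market scoring rules; Manipulation; Information aggregation; Equilibrium analysis

## 1. Introduction

We study how to obtain a forecast from a crowd when some of its members (agents) want the forecast to be wrong. Each agent holds private information about a future event, and the ideal is the omniscient forecast that uses all of it. The designer knows neither how this information is distributed nor which agents can be trusted.

Prediction markets elicit information through contracts that pay one unit if the event occurs. Their standard automated market maker is the *logarithmic market scoring rule* (LMSR) [1]. LMSR has bounded loss and is easy to run, but a wealthy agent who trades last can set the final price at will.

Carvalho [2] proposed dividing the market into rounds and capping each agent's trade in each round. He proved that the price then converges to a median of the agents' beliefs. Two gaps separate this result from the goals that motivated it. First, his agents are myopic and none is a manipulator. Second, a median of private beliefs is not the omniscient forecast. If a million agents independently receive signals that are right 70% of the time, the median belief under a uniform prior is 0.3 or 0.7, although the signals together all but determine the outcome.

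We close both gaps. Our regular agents are risk-neutral Bayesians who may bluff, wait, or sustain collusion by threats. An adversary sees every signal and then secretly takes over up to $\varepsilon n$ of the $n$ agents. Caps alone do not suffice here: with constant liquidity, one manipulator can pay the whole crowd to leave the price uninformative for all but a bounded number of rounds. We therefore make liquidity proportional to the number of contracts that remain to be traded.

Our main theorem bounds the error of the final price in every Nash equilibrium of this market (Section 3). The bound can be made small whenever there *exists* a way for agents to bet on their own signals such that the average bet points toward the truth by a margin above $2\varepsilon$. Nobody has to follow that betting rule, and the market maker need not know it. A corollary is a finite-horizon counterpart of Ostrovsky's aggregation theorem [3] that withstands manipulators.

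We next let the market maker search over the orders of a dummy agent (Section 4). For conditionally i.i.d. signals with monotone likelihood ratios and finitely many possible probabilities, this market attains the best threshold on $\varepsilon$ that any mechanism can. When signals are independent given the outcome, its error also nearly matches that of the best forecaster who knows the model and reads all signals directly, with slightly more than $\varepsilon n$ of them falsified. The market maker's loss stays bounded (Section 5). Finally, we show why we need the liquidity rule and a margin condition (Section 6).

## 2. Related work

We take rounds, caps, dummy agents and price resets from Carvalho [2]. His agents may trade repeatedly within a round under a cap on their net trade. Ours trade once per round.

The closest equilibrium result is due to Ostrovsky [3]. Building on DeMarzo and Skiadas [4], he proved that market scoring rules on *separable* securities aggregate information in every Nash equilibrium. His result is asymptotic, every trade is observed, and every trader maximizes trading profit. Ours concerns a different market. It gives a finite-time bound, requires only opening prices to be observed, and allows hidden agents with arbitrary motives. Shrinking the stakes over time to discipline strategic traders appears in [3] and in Chen et al. [5]. Kong and Schoenebeck [6] and Collina et al. [7] obtain finite-time aggregation for agents who follow a protocol, the latter under a weak-learning condition related to our margin.

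Manipulators can improve accuracy in some models [8], and outside incentives can destroy information in others [9]. Well-funded manipulators have succeeded in experiments [10], and their effect has recently been studied by simulation [11]. Abernethy et al. [12] use budgets to limit the damage done by ill-informed traders across many markets. Outside markets, Guo and Kong [13] aggregate reports from truthful and adversarial experts, and Schoenebeck et al. [14] make truth-telling an approximate equilibrium of multi-task peer prediction with adversaries. To our knowledge, no earlier result guarantees accuracy in every equilibrium of a single market with a constant fraction of hidden manipulators.

Our statistical benchmark is robust hypothesis testing [15,16], where the total variation threshold is classical. The new point is that a market price attains it in equilibrium. Our proof treats the market as a boosting algorithm [17], with a potential from the beta family of proper losses [18]. Appendix E uses standard ideas of Csiszár [19] and Marton [20].

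## 3. Modeling markets and agents

A state $\omega$ is drawn from a common prior on a finite set $\Omega$. It determines the agents' signals $s_1,\dots,s_n$ and a number $V\in[0,1]$. Given $\omega$, and independently of all trading, the outcome $X\in\{0,1\}$ equals 1 with probability $V$. A contract pays $X$, and we want the price to be close to $V$. When $V$ is a function of the signals, it is the omniscient forecast. The case $V=X$ is also allowed.

An *adversary* observes $\omega$ and selects, possibly at random, a set $B$ of at most $\varepsilon n$ *manipulators*. It observes all play, chooses the manipulators' trades, and chooses the order in which agents move in each round. It has no budget constraint. The other agents are *regular*.

There are $T<\infty$ rounds with caps $y_1,\dots,y_T>0$. In round $t$, each agent $i$ has one turn and buys $a_{i,t}y_t$ contracts, where negative values are sales. The number $a_{i,t}$ belongs to a fixed finite set $\mathcal A\subset[-1,1]$ containing $\pm1$.

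A regular agent has perfect recall, knows her signal and that she is regular, and sees the opening price of every round. Our results also hold if she sees more of the past play. She maximizes her expected total profit, without discounting.

An *equilibrium* consists of any mixed strategy of the adversary and a Nash equilibrium of the resulting game among regular agents. This game is finite, so an equilibrium exists for every adversary. The definition covers every Nash equilibrium of a larger game in which manipulators have objectives of their own. All proofs of numbered propositions and theorems are in the appendices.

### 3.1. Logarithmic market scoring rule

Write a price as $p=\sigma(z)=1/(1+e^{-z})$, where $z$ is its log-odds. Under LMSR with liquidity $b$, buying $x$ contracts moves $z$ to $z+x/b$ and costs $b\int_z^{z+x/b}\sigma(u)\,du$.

Fix $\theta\in(0,1/40]$. We define the remaining allowance $W_t$, the share $\alpha_t$ of it available in round $t$, and the liquidity $b_t$ by

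$$W_t=\sum_{r=t}^T y_r,\qquad \alpha_t=\frac{y_t}{W_t},\qquad b_t=\frac{nW_t}{\theta}. \tag{1}$$

With constant caps, liquidity thus falls linearly.

Let $p_t=\sigma(z_t)$ be the opening price of round $t$, with $p_1=1/2$, and let $D_t=\frac1n\sum_i a_{i,t}$. Trading in round $t$ moves the log-odds by $\theta\alpha_tD_t$. In a *plain round*, the resulting price opens the next round. The *plain market* consists only of plain rounds. The *final price* is $p_{T+1}$.

Section 4 uses two further kinds of round. A *quota* is a function $c:(0,1)\to[-1,1]$. In a *$c$-round*,

$$z_{t+1}=z_t+\theta\alpha_t\big(D_t-c(p_t)\big), \tag{2}$$

as if a dummy agent had sold $c(p_t)ny_t$ contracts at the close. Plain rounds have $c=0$. In a *return round*, trading takes place as usual, but $z_{t+1}$ is obtained by moving $z_t$ toward zero by $\min(|z_t|,2\theta\alpha_t)$. In all cases, $|z_{t+1}-z_t|\le2\theta\alpha_t$.

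### 3.2. Agents' trading behavior

Under Eq. (1), the price can travel far, but it moves little while most of the remaining allowance is being used. Let $m_t=\min(p_t,1-p_t)$ and $t^+=\min(t+1,T)$.

**Proposition 1.** *On any play, if $q_r$ is any price reached during round $r$, then*

$$\sum_{r=t^+}^T\frac{y_r}{W_{t^+}}\,|q_r-p_t|\le5\theta m_t .$$

**Proof of Proposition 1.** See Appendix A.

Rewards and punishments that work through future prices are therefore weak. We cannot predict an agent's next trade, but we can constrain the average of future trades. Define

$$\bar D_t=\sum_{r=t}^T\frac{y_r}{W_t}D_r,\qquad \bar D_{T+1}=\bar D_T,$$

and let $\mathcal F_t$ be the information contained in $p_1,\dots,p_t$.

**Proposition 2.** *Let each $\xi_i\in[-1,1]$ be a function of $s_i$ and $p_1,\dots,p_t$. In every equilibrium,*

$$\mathbb E\big[(V-p_t)\bar D_{t+1}\mid\mathcal F_t\big]\ge\mathbb E\Big[(V-p_t)\frac1n\sum_i\xi_i-2\varepsilon|V-p_t|\;\Big|\;\mathcal F_t\Big]-10\theta m_t .$$

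**Proof of Proposition 2.** See Appendix B.

In words, future order flow points toward $V$ almost as well as any rule for betting on one's own signal would, less a charge of $2\varepsilon$ for the manipulators.

### 3.3. Convergence results

A *block* is a sequence of $c$-rounds $u,\dots,v-1$ with the same quota and with $p_u=1/2$. Its *length* is $\tau=\sum_{t=u}^{v-1}\alpha_t$. For example, the plain market with constant caps is a block of length at least $\ln T$.

A *betting rule* is a collection of functions $\varphi_i(s_i,p)\in[-1,1]$, which may also depend on $p_1,\dots,p_u$. Let $\Phi(p)=\frac1n\sum_i\varphi_i(s_i,p)$, evaluated at the true signals. The *defect* of the rule at margin $M$ is

$$\Delta=\mathbb E\,\sup_{p\in(0,1)}\Big[M|V-p|-(V-p)\big(\Phi(p)-c(p)\big)\Big]_+ . \tag{3}$$

The defect is zero if the average bet exceeds the quota by $M$ whenever the price is too low, and falls short of it by $M$ whenever the price is too high. If $|c|\le1-M$, the bracket in Eq. (3) is at most $2|V-p|$.

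We measure error by the relative entropy $\mathrm{KL}(V\|p)$ between Bernoulli distributions. It is at least $2(V-p)^2$, and at least $|V-p|$ when $V\in\{0,1\}$. Let $\nu=\mathbb E\sqrt{V(1-V)}\le1/2$.

**Theorem 1.** *Let $\gamma>0$, $M=2\varepsilon+\gamma\le1$ and $\theta\le\gamma/40$. Consider a block of length $\tau$ whose quota satisfies $|c|\le1-M$. In every equilibrium, for every betting rule with defect $\Delta$ at margin $M$, and for every $\lambda\in(0,1/2]$,*

$$\mathbb E\,\mathrm{KL}(V\|p_v)\le\frac2\lambda e^{-\lambda\gamma\theta\tau/2}+\frac{7\Delta^{1-\lambda}+80\theta\nu}{\lambda\gamma}.$$

**Proof of Theorem 1.** See Appendix C.

Signals may be arbitrarily correlated. The betting rule and $\lambda$ appear only in the analysis, and the speed of convergence does not depend on $n$. When $V=X$, the term in $\nu$ vanishes.

For nonconstant $V$, define the *separation margin*

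$$\mu=\min_{p\in(0,1)}\ \max_{\varphi}\ \min_{\omega:\,V(\omega)\ne p}\ \operatorname{sgn}\big(V(\omega)-p\big)\,\frac1n\sum_i\varphi_i\big(s_i(\omega)\big),$$

where each $\varphi_i$ takes values in $[-1,1]$. Ostrovsky [3] showed that a security is separable exactly when, for each $p$, some sum of functions of the individual signals has the sign of $V-p$ wherever $V\ne p$. There are finitely many sign patterns, so separability is equivalent to $\mu>0$. Taking $M=\mu$, $\Delta=0$ and $\lambda=1/2$ gives the following.

**Corollary 1.** *Suppose $\gamma=\mu-2\varepsilon>0$ and $\theta\le\gamma/40$. For every prior on $\Omega$ and every equilibrium of the plain market of length $\tau$,*

$$\mathbb E\,\mathrm{KL}(V\|p_{T+1})\le4e^{-\gamma\theta\tau/4}+80\theta/\gamma .$$

The bound tends to zero as $\theta\to0$ and $\theta\tau\to\infty$.

### 3.4. Numerical example

Let $V=X$, and let each signal independently equal $X$ with probability 0.7. Suppose 15% of the agents are manipulators. Under the rule $\varphi_i=2s_i-1$, the mean of $(2X-1)\Phi$ is 0.4. Take $\gamma=0.05$, so that $M=0.35$. Hoeffding's inequality gives $\Delta\le2e^{-n/800}$.

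With $\theta=1/800$, the error of the plain market is therefore exponentially small in $\min(n,\tau)$ in every equilibrium. The same reasoning, with a smaller $\gamma$, covers every $\varepsilon<0.2$.

## 4. Optimal resistance to manipulation

A quota helps when signals are asymmetric, but the right quota depends on the information structure. The market maker can try several and let the agents decide which result to believe.

**Algorithm 1.** A search over quotas, given $\theta$, $\alpha\in(0,1)$, an integer $N$, and a finite list $\mathcal C$ of quotas.

1. Set $T=(2|\mathcal C|+1)N$. Set $y_t=\alpha(1-\alpha)^{t-1}$ for $t<T$ and $y_T=(1-\alpha)^{T-1}$.
2. For each $c\in\mathcal C$, run $N$ $c$-rounds, call the resulting price $p^c$, and then run $N$ return rounds.
3. Run $N$ plain rounds.
4. Return $p_{T+1}$.

Here $\alpha_t=\alpha$ for $t<T$, so the return rounds always restore the price $1/2$. Every block has length at least $\alpha N$.

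### 4.1. Numerical example

Let $V=X$. Each agent independently sees an alarm with probability 0.4 if $X=1$, and never if $X=0$. Without a quota, the best rule bets $1$ after an alarm and $-0.25$ otherwise. Its expected margin is 0.25, so for large $n$ Theorem 1 covers $\varepsilon<0.125$.

Bets of $\pm1$ have mean $-0.2$ if $X=1$ and $-1$ if $X=0$. With the quota $c=-0.6$, their expected margin is 0.4, which covers $\varepsilon<0.2$.

### 4.2. Correctness and convergence

In the last block, consider the rule that bets $+1$ if $p\le p^c$ and $-1$ otherwise. It points away from $V$ only when $p$ lies between $V$ and $p^c$. At any margin $M\le1$, and for any $c\in\mathcal C$, its defect therefore satisfies

$$\Delta\le2\,\mathbb E|V-p^c|. \tag{4}$$

Thus one good quota in the list is enough.

Suppose $V$ takes values $v_1<\dots<v_J$, with $J\ge2$ and fixed positive probabilities. Given $V=v_j$, let the signals be i.i.d. with distribution $P_j$ on a fixed finite ordered set. Assume *monotone likelihood ratios*: $P_{j+1}(s')P_j(s)\ge P_{j+1}(s)P_j(s')$ for $s'>s$. For $J=2$, this always holds after reordering the signals. Let

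$$d=\min_j\mathrm{TV}(P_j,P_{j+1}),$$

where TV is total variation distance.

For $K\ge40$, the *$K$-th search market* is Algorithm 1 with a fixed $\alpha$, $\theta=1/K$ and $N=K^2$. Its list contains all quotas that are constant on each of $K$ equal price intervals and whose values are multiples of $1/K$. It does not depend on $\varepsilon$ or on the information structure.

By a *mechanism* we mean any finite game among the agents that outputs a forecast and whose payments depend only on the play and on $X$.

**Theorem 2.** *Consider the signal model above.*

*(a) If $\varepsilon<d/2$, then in the $K$-th search market $\mathbb E|V-p_{T+1}|\to0$ as $\min(n,K)\to\infty$, uniformly over all adversaries and equilibria.*

*(b) If $\varepsilon>d/2$, there is a constant $\eta>0$ such that, for all large $n$, every mechanism has an adversary and an equilibrium with expected absolute error at least $\eta$. The same lower bound holds for a forecaster who reads all signals after the adversary has falsified up to $\varepsilon n$ of them.*

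**Proof of Theorem 2.** See Appendix D.

The search is needed only for the last factor of two. Replacing $\varphi_i$ by $(\varphi_i-c)/2$ removes the quota and halves both margin and defect. Hence the plain market already succeeds for $\varepsilon<d/4$, as $n\to\infty$, $\theta\to0$ and $\theta\tau\to\infty$.

When $V=X$, a short list of constant quotas suffices, and we can compare errors as well as thresholds. Let $s=(s_1,\dots,s_n)$, and define

$$\delta(\varepsilon)=\min_F\max_{x\in\{0,1\}}\Pr\big[F(s')\ne x\text{ for some }s'\text{ differing from }s\text{ in at most }\varepsilon n\text{ places}\ \big|\ X=x\big],$$

where $F$ ranges over all maps from signal profiles to $\{0,1\}$. This is the best error guarantee of a forecaster who knows the model and receives true reports from all regular agents.

**Theorem 3.** *Let $V=X$, and let the signals be independent given $X$, not necessarily identically distributed. For $\gamma\in(0,1]$, run Algorithm 1 with $\theta=\gamma/40$ and the constant quotas that are multiples of $\gamma/2$. If $\lambda\in(0,1/3)$ and $n\ge32\gamma^{-2}\ln(1/\lambda)$, then in every equilibrium*

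$$\mathbb E|X-p_{T+1}|\le\frac{400}{\lambda^2\gamma^2}\Big(\delta(\varepsilon+\gamma)^{1-3\lambda}+e^{-\lambda\gamma^2\alpha N/160}\Big).$$

**Proof of Theorem 3.** See Appendix E.

For instance, take $\gamma=\lambda=n^{-1/3}$ and $N=\lceil n^3/\alpha\rceil$. After polynomially many rounds, the error is at most $400n^{4/3}\big(\delta(\varepsilon+o(1))^{1-o(1)}+e^{-n^2/160}\big)$. So the comparison remains meaningful when the forecaster's error is exponentially small in $n$.

## 5. The automated market maker's loss

The market maker loses at most one unit per contract traded, and its price adjustments involve no payments. Its loss is thus at most $nW_1$. With constant caps $y$, this is the bound $Tny$ of [2]. In Algorithm 1, $W_1=1$ however many rounds are run, and all caps can be rescaled without affecting our results.

Accuracy does have a cost. Since $\sum_t\alpha_t\le1+\ln(W_1/y_T)$, a long block requires many rounds or very small late stakes. Our guarantees rely on agents optimizing even when those stakes are small.

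## 6. Limits to information aggregation

Some rule such as Eq. (1) is needed. With constant liquidity, running the market for longer need not help, even if everybody knows the outcome.

**Proposition 3.** *Let $n\ge3$, let every agent know $X$, and let $\pm1/(n-1)\in\mathcal A$. Run plain rounds with a constant cap $y$ and constant liquidity $b\ge3n^2y$. There is an $L$ such that, for every $T>L$, some equilibrium with one manipulator has $p_t=1/2$ for all $t\le T-L+1$. Its final error is a positive constant independent of $T$.*

**Proof of Proposition 3.** See Appendix F.

The separation margin is also a real obstacle. Corollary 1 tolerates fewer than $\mu n/2$ manipulators. If their number is bounded only on average, $\mu n$ of them can defeat every mechanism.

**Proposition 4.** *Let $V=X$ be nonconstant, with separation margin $\mu$. There is a prior giving each outcome probability at least $(1-\mu)/2$, and a random choice of $B$ with $\mathbb E|B|=\mu n$, under which every mechanism has an equilibrium whose forecast is independent of $X$.*

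**Proof of Proposition 4.** See Appendix G.

## 7. Conclusion

We showed that trading caps, with liquidity proportional to the remaining allowance, turn any sufficiently good rule for betting on private signals into an accurate price. This holds in every equilibrium among risk-neutral agents with a common prior, despite hidden manipulators with unlimited wealth. In the signal model of Theorem 2, a search over quotas attains the best possible threshold on the fraction of manipulators.

Several questions remain. Our constants are far from practical, and the list in Theorem 2 is exponentially long in $K$. We do not know whether a much simpler market attains the same threshold. It would also be useful to treat risk aversion and more than two outcomes, and to find the exact tolerance for correlated signals under a strict bound on $|B|$.

## Appendix A. Proof of Proposition 1

Let $x_r=2\theta\sum_{j=t^+}^r\alpha_j$, with $x_{t^+-1}=0$ and $W_{T+1}=0$. Since $e^{-2\theta\alpha_r}\ge1-2\theta\alpha_r$ and $W_{r+1}=(1-\alpha_r)W_r$,

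$$W_re^{x_{r-1}}-W_{r+1}e^{x_r}\ge(1-2\theta)\,y_re^{x_r}.$$

Summing over $r\ge t^+$ gives $\sum_r y_re^{x_r}\le W_{t^+}/(1-2\theta)$.

During round $r$, the log-odds stay within $\theta\alpha_r$ of $z_r$. So the log-odds of $q_r$ are within $2\theta+x_r$ of $z_t$. A change of at most $x$ in log-odds multiplies each of $p$ and $1-p$ by a factor in $[e^{-x},e^x]$. Hence $|q_r-p_t|\le(e^{2\theta+x_r}-1)m_t$. The sum in the proposition is therefore at most $\big(e^{2\theta}/(1-2\theta)-1\big)m_t$, which is at most $5\theta m_t$ for $\theta\le1/40$. □

## Appendix B. Proof of Proposition 2

In expected profits we may replace $X$ by $V$. Let $\bar a_i=\sum_{r\ge t^+}y_ra_{i,r}/W_{t^+}$. By Proposition 1, on any play, agent $i$'s profit from round $t^+$ onward, divided by $W_{t^+}$, is within $5\theta m_t$ of $(V-p_t)\bar a_i$.

Fix a sequence $p_1,\dots,p_t$ of positive probability. Consider the following deviation by a regular agent $i$. If this sequence occurs, she draws a sign with mean $\xi_i$ and trades the full cap in that direction in every round from $t^+$ onward. In all other respects she follows her strategy.

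The deviation changes neither her earlier profits nor the joint distribution of $(\omega,B,p_1,\dots,p_t)$. Since it is not profitable,

$$\mathbb E\big[\mathbf 1_{i\notin B}(V-p_t)(\bar a_i-\xi_i)\mid\mathcal F_t\big]\ge-10\theta m_t .$$

For $i\in B$, we have $(V-p_t)(\bar a_i-\xi_i)\ge-2|V-p_t|$. Average over $i$, using $|B|\le\varepsilon n$ and $\frac1n\sum_i\bar a_i=\bar D_{t+1}$. □

## Appendix C. Proof of Theorem 1

**Step 1. A potential.** For $p=\sigma(z)$, let $g(z)=(p(1-p))^{-\lambda}$ and $w(z)=g(z)(1-p)$. Suppressing the dependence on $V$, define

$$R(z)=\int_z^{\sigma^{-1}(V)}g(x)\big(V-\sigma(x)\big)\,dx,\qquad G(z)=g(z)|V-p|,$$

$$H(z)=g(z)\big(V(1-p)+(1-V)p\big).$$

The integral is oriented, and $\sigma^{-1}(V)$ may be $\pm\infty$. We claim that

$$\mathrm{KL}(V\|p)\le R(z)\le G(z)/\lambda, \tag{C.1}$$

$$g(z)\min(p,1-p)\le H(z)\le G(z)+2\sqrt{V(1-V)}, \tag{C.2}$$

$$|R'(z)|\le H(z),\qquad |R'(z')-R'(z)|\le\big(e^{|z'-z|}-1\big)H(z). \tag{C.3}$$

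Note that $(\ln w)'=-\lambda(1-p)-(1-\lambda)p$ lies in $[-1,-\lambda]$. Also, $R'(z)=-Vw(z)+(1-V)w(-z)$ and $H(z)=Vw(z)+(1-V)w(-z)$. These facts give (C.3).

The first inequality in (C.1) holds because $g\ge1$, and replacing $g$ by 1 turns $R$ into $\mathrm{KL}$. For the second, assume $p<V$ by symmetry. The integrand is $w(x)$ times $(V-\sigma(x))/(1-\sigma(x))$. This ratio is nonincreasing and $w(x)\le w(z)e^{-\lambda(x-z)}$, so $R(z)\le g(z)(V-p)/\lambda$.

The first inequality in (C.2) is immediate. For the second, use

$$V(1-p)+(1-V)p=|V-p|+2\min\big(V(1-p),(1-V)p\big).$$

Bound the minimum by the geometric mean, and note that $g(z)\sqrt{p(1-p)}\le1$ because $\lambda\le1/2$.

Below, $g_t$, $G_t$ and $H_t$ denote values at $z_t$, and $c_t=c(p_t)$.

**Step 2. The direction of future trades.** Let $t$ be a round of the block. Let $\Delta_t$ be the conditional expectation, given $\mathcal F_t$, of the supremum in Eq. (3). We claim that

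$$\mathbb E\big[(V-p_t)(\bar D_{t+1}-c_t)\mid\mathcal F_t\big]\ge\gamma\,\mathbb E\big[|V-p_t|\mid\mathcal F_t\big]-\min(\Delta_t,4m_t)-10\theta m_t. \tag{C.4}$$

Proposition 2 with $\xi_i=\varphi_i(s_i,p_t)$ gives this with $\Delta_t$ in place of the minimum. To obtain it with $4m_t$, suppose $p_t\le1/2$ and take $\xi_i=1$. Since $M\le1-c_t\le2$,

$$(V-p_t)(1-c_t)\ge\big(|V-p_t|-2p_t\big)(1-c_t)\ge M|V-p_t|-4m_t.$$

If $p_t>1/2$, take $\xi_i=-1$ and argue symmetrically. This proves (C.4).

Since $4m_t\le8p_t(1-p_t)$, we have $g_t\min(\Delta_t,4m_t)\le8^\lambda\Delta_t^{1-\lambda}\le3\Delta_t^{1-\lambda}$. Multiply (C.4) by the $\mathcal F_t$-measurable weight $g_t$ and take expectations. Jensen's inequality and (C.2) give

$$\mathbb E\big[g_t(V-p_t)(\bar D_{t+1}-c_t)\big]\ge\gamma\,\mathbb EG_t-3\Delta^{1-\lambda}-10\theta\,\mathbb EH_t. \tag{C.5}$$

**Step 3. A price that anticipates future trades.** Inequality (C.5) concerns $\bar D_{t+1}$, whereas the price responds to $D_t$. To connect them, define $\zeta_t=z_t+\theta\bar D_t$. The identity $\bar D_t=\alpha_tD_t+(1-\alpha_t)\bar D_{t+1}$ and Eq. (2) yield

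$$\zeta_{t+1}-\zeta_t=\theta\alpha_t(\bar D_{t+1}-c_t).$$

This step has size at most $2\theta\alpha_t$, and every point between $\zeta_t$ and $\zeta_{t+1}$ is within $3\theta$ of $z_t$. By (C.3) and $e^{3\theta}-1\le4\theta$, on every play,

$$R(\zeta_{t+1})-R(\zeta_t)\le\theta\alpha_t\big[-g_t(V-p_t)(\bar D_{t+1}-c_t)+8\theta H_t\big].$$

Let $\Lambda_t=\mathbb ER(\zeta_t)$. By (C.5) and (C.2),

$$\Lambda_{t+1}\le\Lambda_t-\theta\alpha_t\big[(\gamma-18\theta)\mathbb EG_t-3\Delta^{1-\lambda}-36\theta\nu\big]. \tag{C.6}$$

**Step 4. Contraction.** Since $|\zeta_t-z_t|\le\theta$, (C.1) and (C.3) give $R(\zeta_t)\le G_t/\lambda+2\theta H_t$. With (C.2), this implies $\lambda\Lambda_t\le(1+\theta)\mathbb EG_t+2\theta\nu$. Moreover, $\gamma-18\theta\ge(1+\theta)\gamma/2$. So (C.6) implies

$$\Lambda_{t+1}\le\big(1-\lambda\gamma\theta\alpha_t/2\big)\Lambda_t+\theta\alpha_t\big(3\Delta^{1-\lambda}+37\theta\nu\big).$$

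At $z_u=0$ we have $G_u\le H_u\le1$, so $\Lambda_u\le(1+\theta)/\lambda$. Iterating,

$$\Lambda_v\le\frac{1+\theta}{\lambda}e^{-\lambda\gamma\theta\tau/2}+\frac{6\Delta^{1-\lambda}+74\theta\nu}{\lambda\gamma}. \tag{C.7}$$

**Step 5. Back to the actual price.** Changing $z$ by at most $\theta$ multiplies each log loss $\ln(1+e^{\pm z})$ by at most $e^\theta$. Writing $h$ for binary entropy, we get

$$\mathrm{KL}(V\|p_v)\le e^\theta\,\mathrm{KL}\big(V\|\sigma(\zeta_v)\big)+(e^\theta-1)h(V).$$

The inequality $\ln(1+x)\le\sqrt x$ gives $h(V)\le2\sqrt{V(1-V)}$. By (C.1), $\mathbb E\,\mathrm{KL}(V\|p_v)\le e^\theta\Lambda_v+3\theta\nu$. The theorem follows from (C.7), $e^\theta\le1.03$ and $\lambda\gamma\le1/2$. □

## Appendix D. Proof of Theorem 2

**Case 1. $\varepsilon<d/2$.** Let $\gamma=(d-2\varepsilon)/2$, so that $M=2\varepsilon+\gamma=d-\gamma$. Assume $K\ge40/\gamma$.

By monotone likelihood ratios, for $1\le j<J$ there is an upper set $U_j$ of signals with $P_{j+1}(U_j)-P_j(U_j)\ge d$, and $P_l(U_j)$ is nondecreasing in $l$. Define

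$$\psi_j=2\cdot\mathbf 1_{U_j}-1,\qquad c_j=P_j(U_j)+P_{j+1}(U_j)-1.$$

Also let $\psi_0=1$, $\psi_J=-1$ and $c_0=c_J=0$. For every $j$, the mean of $\psi_j-c_j$ under $P_l$ is at least $d$ if $l>j$ and at most $-d$ if $l\le j$. Moreover, $|c_j|\le1-d$.

On a price interval with left endpoint $x$, let $j$ be the number of values $v_l\le x$. There, use the rule $\varphi_i=\psi_j(s_i)$ and the quota $c_j$, rounded toward zero to a multiple of $1/K$. The resulting quota $c$ belongs to the list and satisfies $|c|\le1-M$.

By Hoeffding's inequality, except with probability $2Je^{-n\gamma^2/8}$, the sample mean of every $\psi_j$ is within $\gamma/2$ of its conditional mean. On that event, the bracket in Eq. (3) is nonpositive whenever $|V-p|>1/K$, because $d-\gamma/2-1/K\ge M$. Therefore

$$\Delta\le2/K+4Je^{-n\gamma^2/8}.$$

Apply Theorem 1 with $\lambda=1/2$, $\theta=1/K$ and $\theta\tau\ge\alpha K$. It shows that $\mathbb E|V-p^c|\to0$ uniformly over adversaries and equilibria. Eq. (4) and a second application of Theorem 1, to the last block, prove (a).

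**Case 2. $\varepsilon>d/2$.** Choose $j$ with $\mathrm{TV}(P_j,P_{j+1})=d$. When $V\in\{v_j,v_{j+1}\}$, the adversary independently couples each signal to a report that has distribution $(P_j+P_{j+1})/2$ and differs from the signal with probability $d/2$. It substitutes these reports if at most $\varepsilon n$ of them differ, which happens with probability $1-o(1)$. In all other cases it changes nothing.

The distributions of the report profile under $v_j$ and $v_{j+1}$ are then within $o(1)$ in total variation. So every randomized function of the reports has expected error at least

$$\min\big(\Pr[V=v_j],\Pr[V=v_{j+1}]\big)\,(v_{j+1}-v_j)\,(1-o(1)).$$

Given a mechanism, let $B$ be the set of agents whose signals were changed. Consider the finite Bayesian game in which agent $i$'s type is her report and her payoff is $\mathbf 1_{i\notin B}$ times her payment. Take a Nash equilibrium of this game and let the manipulators follow it too. Every regular agent is then best responding, and the forecast is a randomized function of the reports. This proves (b). □

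## Appendix E. Proof of Theorem 3

It suffices to prove the bound with an arbitrary $\delta>\delta(\varepsilon+\gamma)$ in place of $\delta(\varepsilon+\gamma)$. We may assume that $\kappa=(1-\lambda)\ln(1/\delta)-\ln2$ is nonnegative, since otherwise the bound exceeds 1. Write $P_x=\prod_iP_{x,i}$ for the distribution of the signals given $X=x$.

**Step 1. Two separated families of distributions.** Let $m=(\varepsilon+\gamma)n$. Let $A_x$ be the set of profiles on which an optimal $F$ outputs $x$ after every change of at most $m$ signals. Then $P_x(A_x)\ge1-\delta$, and the Hamming distance between $A_0$ and $A_1$ is at least $2m-1$.

Let $\mathcal Q_x$ be the compact convex set of tuples $Q=(Q_1,\dots,Q_n)$ with $\sum_i\mathrm{KL}(Q_i\|P_{x,i})\le\kappa$. We identify a tuple with its product distribution. For $Q\in\mathcal Q_x$, the data-processing inequality gives $\kappa\ge(1-Q(A_x))\ln(1/\delta)-\ln2$, so $Q(A_x)\ge\lambda$.

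Let $f$ be Hamming distance to $A_0$. Under a product distribution, McDiarmid's inequality [21] bounds each of $\Pr[f-\mathbb Ef\ge a]$ and $\Pr[f-\mathbb Ef\le-a]$ by $e^{-2a^2/n}$ for $a\ge0$. Hence, for $Q^0\in\mathcal Q_0$ and $Q^1\in\mathcal Q_1$,

$$\mathbb E_{Q^0}f\le\sqrt{\tfrac n2\ln\tfrac1\lambda},\qquad \mathbb E_{Q^1}f\ge2m-1-\sqrt{\tfrac n2\ln\tfrac1\lambda}.$$

Coupling the coordinates separately shows that $\mathbb E_{Q^1}f-\mathbb E_{Q^0}f\le\sum_i\mathrm{TV}(Q^0_i,Q^1_i)$. By the assumption on $n$,

$$\frac1n\sum_i\mathrm{TV}(Q^0_i,Q^1_i)\ge M':=2\varepsilon+\tfrac32\gamma. \tag{E.1}$$

**Step 2. A betting rule.** The maximum of $\mathbb E_{Q^1}\Phi-\mathbb E_{Q^0}\Phi$ over price-independent rules is twice the left side of (E.1). This difference is bilinear in the rule and the pair of tuples. By the minimax theorem, a single rule makes it at least $2M'$ for all pairs. So there is a number $c'$ with

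$$(2x-1)(\mathbb E_Q\Phi-c')\ge M'\qquad\text{for all }x\in\{0,1\}\text{ and }Q\in\mathcal Q_x. \tag{E.2}$$

Both families are nonempty, so $|c'|\le1-M'$.

Let $E_x$ be the event that $(2x-1)(\Phi-c')<M'$, and suppose $P_x(E_x)\ge e^{-\kappa}$. Because $P_x$ is a product, the marginals $Q_i$ of $P_x(\cdot\mid E_x)$ satisfy

$$\sum_i\mathrm{KL}(Q_i\|P_{x,i})\le\mathrm{KL}\big(P_x(\cdot\mid E_x)\,\|\,P_x\big)=\ln\frac1{P_x(E_x)}\le\kappa.$$

But $\mathbb E_Q\Phi=\mathbb E_{P_x}[\Phi\mid E_x]$, which contradicts (E.2). Thus $P_x(E_x)<e^{-\kappa}=2\delta^{1-\lambda}$.

Round $c'$ toward zero to a multiple $c$ of $\gamma/2$. At margin $M=2\varepsilon+\gamma$, we then have $|c|\le1-M$ and $\Delta\le4\delta^{1-\lambda}$.

**Step 3. The market.** Let $r=e^{-\lambda\gamma\theta\alpha N/2}$. Since $\nu=0$, Theorem 1 gives

$$\mathbb E|X-p^c|\le e_1:=\frac{2r}{\lambda}+\frac{28\,\delta^{(1-\lambda)^2}}{\lambda\gamma}.$$

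By Eq. (4) and Theorem 1 for the last block,

$$\mathbb E|X-p_{T+1}|\le\frac{2r}\lambda+\frac{7(2e_1)^{1-\lambda}}{\lambda\gamma}\le\frac{400}{\lambda^2\gamma^2}\big(\delta^{1-3\lambda}+\sqrt r\big).$$

The last step uses subadditivity of $x\mapsto x^{1-\lambda}$ and $(1-\lambda)^3\ge1-3\lambda$. Substituting $\theta=\gamma/40$ completes the proof. □

## Appendix F. Proof of Proposition 3

Normalize $y=1$. We describe play when $X=1$; all signs are reversed when $X=0$. The manipulator moves first in each round, and the others follow in a fixed order.

On the equilibrium path, the manipulator sells one contract in every round. Each regular agent buys $1/(n-1)$ contracts in each of the first $T-L$ rounds, and one contract in each later round. Once an opening price departs from this path, everyone, including the manipulator, buys one contract in every remaining round.

Let $\ell(z)=1-\sigma(z)$. A trade that moves the log-odds from $z$ to $z'$ earns $b\int_z^{z'}\ell$. Suppose a regular agent first deviates in round $t$. This changes the next opening price, so it fixes all later trades of the others. Let $o_r$ and $e_r$ be the log-odds just before and after her turn in round $r$. Then $o_r\ge e_{r-1}$ for $r>t$. With the others' trades held fixed, the derivative of her profit with respect to her trade in round $j\ge t$ is

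$$\ell(e_T)+\sum_{r>j}\big(\ell(e_{r-1})-\ell(o_r)\big)>0.$$

Her profit from round $t$ onward is thus at most what she earns by always buying one contract against those trades.

**Case 1. $t>T-L$.** She makes those same purchases on the path, at weakly lower prices. So the deviation does not pay.

**Case 2. $t\le T-L$.** From round $t$ onward, the deviation earns at most

$$1+\sum_{r\ge0}\ell(rn/b)\le2+\frac{b\ln2}{n}.$$

The path earns at least $\sum_{r=1}^L\ell(r(n-2)/b)$. As $L\to\infty$, this sum tends to at least $b\ln2/(n-2)-1/2$. Since $b\ge3n^2$, it exceeds the deviation bound for some $L$ that depends only on $n$ and $b$.

The strategies therefore form an equilibrium. Its final error is $\ell((n-2)L/b)$. □

## Appendix G. Proof of Proposition 4

Here $\mu=\max_\varphi\min_\omega(2X-1)\Phi$. For a prior $\rho$, write $\rho_{i,x}(s)=\rho(s_i=s,X=x)$. By the minimax theorem, some prior satisfies

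$$\frac1n\sum_i\sum_s|\rho_{i,1}(s)-\rho_{i,0}(s)|=\mu.$$

In particular, $|\rho(X=1)-\rho(X=0)|\le\mu$.

Given the state, the adversary leaves each agent $i$ regular, independently, with probability $\min_x\rho_{i,x}(s_i)/\rho_{i,X}(s_i)$. Then $\mathbb E|B|=\mu n$. The probability that $i$ is regular, has signal $s$, and $X=x$ does not depend on $x$. So every regular agent initially assigns probability $1/2$ to each outcome.

Take a Nash equilibrium of the mechanism played without signals and with $X$ a fair coin. Let all agents, including the manipulators, follow it. The others' strategies do not depend on the state, so each regular agent faces exactly that game and has no profitable deviation. The forecast is independent of $X$. □

## References

[1] R. Hanson, Combinatorial information market design, Inf. Syst. Front. 5 (1) (2003) 107–119.

[2] A. Carvalho, On a participation structure that ensures representative prices in prediction markets, Decis. Support Syst. 104 (2017) 13–25.

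[3] M. Ostrovsky, Information aggregation in dynamic markets with strategic traders, Econometrica 80 (6) (2012) 2595–2647.

[4] P. DeMarzo, C. Skiadas, Aggregation, determinacy, and informational efficiency for a class of economies with asymmetric information, J. Econ. Theory 80 (1) (1998) 123–152.

[5] Y. Chen, S. Dimitrov, R. Sami, D.M. Reeves, D.M. Pennock, R.D. Hanson, L. Fortnow, R. Gonen, Gaming prediction markets: equilibrium strategies with a market maker, Algorithmica 58 (4) (2010) 930–969.

[6] Y. Kong, G. Schoenebeck, False consensus, information theory, and prediction markets, arXiv:2206.02993, 2022.

[7] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi, Collaborative prediction: tractable information aggregation via agreement, preprint, 2025.

[8] R. Hanson, R. Oprea, A manipulator can aid prediction market accuracy, Economica 76 (2009) 304–314.

[9] Y. Chen, X.A. Gao, R. Goldstein, I.A. Kash, Market manipulation with outside incentives, Auton. Agents Multi-Agent Syst. 29 (2) (2015) 230–265.

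[10] C. Deck, S. Lin, D. Porter, Affecting policy by manipulating prediction markets: experimental evidence, J. Econ. Behav. Organ. 85 (2013) 48–62.

[11] B. Smart, E. Mark, A. Bastian, J. Waugh, Manipulation in prediction markets: an agent-based modeling experiment, arXiv:2601.20452, 2026.

[12] J. Abernethy, S. Kutty, S. Lahaie, R. Sami, Information aggregation in exponential family markets, arXiv:1402.5458, 2014.

[13] Y. Guo, Y. Kong, Robust aggregation with adversarial experts, Proceedings of the ACM Web Conference, 2025.

[14] G. Schoenebeck, F.-Y. Yu, Y. Zhang, Information elicitation from rowdy crowds, Proceedings of the Web Conference, 2021.

[15] P.J. Huber, A robust version of the probability ratio test, Ann. Math. Stat. 36 (6) (1965) 1753–1758.

[16] M.A. Managoli, K.R. Sahasranand, V.M. Prabhakaran, Robust hypothesis testing with abstention, arXiv:2501.12938, 2025.

[17] Y. Freund, R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. Syst. Sci. 55 (1) (1997) 119–139.

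[18] A. Buja, W. Stuetzle, Y. Shen, Loss functions for binary class probability estimation and classification: structure and applications, Technical report, University of Pennsylvania, 2005.

[19] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, Ann. Probab. 12 (3) (1984) 768–793.

[20] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inf. Theory 32 (3) (1986) 445–446.

[21] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.
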